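# INTERCLASS DISTANCE AND THE COST OF OUTLIER SET ESTIMATION WITH UNIVARIATE DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a univariate sample of size $N$ with an unknown number $L$ of outliers. Kashyap and Maiyuran compute, for each $L$, the subset of size $N-L$ with the least residual sum of squares. They prefer the $L$ with the largest interclass distance (ICD), the standardized gap between outlier and inlier residuals. Done directly, this takes order $N^2$ operations. We ask how much of the search is needed.

We find the sharp value of the ICD above which a partition must be globally optimal. For $L<\kappa N$ with $\kappa<1/2$ fixed, we show that only $O(\delta^{-2})$ partitions with ICD at least $\delta$ can fail to be optimal, whatever the data and the sample size. This order is attained. In the same range of $L$, the ICD rule can therefore be carried out exactly in $O(N\delta^{-1}\log N+N\delta^{-2})$ operations, where $\delta>0$ is the smaller of 1 and the winning ICD.

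Without separation, finding all the optimal sets is at least as hard as $(\min,+)$ convolution, and finding only the preferred $L$ is at least as hard as its decision form. Nevertheless, a randomized algorithm finds optimal sets for all $L<N/2$ in $N^2/2^{\Omega(\sqrt{\log N})}$ operations.

## I. Introduction

We consider real observations $y_1\le\dots\le y_N$, of which $L$ are to be declared outliers, $1\le L<N/2$. No probability model is assumed. For a set $S$ of $h=N-L$ indices, let $\theta_S$ be the mean of its observations, and put

$$J(S)=\sum_{i\in S}(y_i-\theta_S)^2,\qquad \sigma_S^2=J(S)/h .$$

The set $S$ is *optimal* if it minimizes $J$ among the sets of its size. This is the maximum likelihood inlier set of [Kashyap and Maiyuran, 1993], and its mean is the least trimmed squares estimate of location [Rousseeuw and Leroy, 1987].

Some optimal set is a *window* $\{a+1,\dots,b\}$, $b-a=h$ [Kashyap and Maiyuran, 1993, Theorem 12]. If $P_k$ and $Q_k$ are the partial sums of $y_i$ and $y_i^2$, a window has

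$$J=Q_b-Q_a-(P_b-P_a)^2/(b-a). \tag{1.1}$$

So one value of $L$ is settled by a scan of $L+1$ windows. Kashyap and Maiyuran suggest that a search resembling gradient descent could replace the scan, and they defer the matter. For one $L$ the scan costs less than sorting. Their method, however, compares many values of $L$, and together the scans cost order $N^2$. The comparison uses the following notions of theirs.

**Definition 1 (valid set, interclass distance):** Let

$$R_S=\max_{i\in S}|y_i-\theta_S|,\qquad R'_S=\min_{i\notin S}|y_i-\theta_S| .$$

The set $S$, or the partition it defines, is *valid* if $R'_S>R_S$. Its interclass distance and its Gaussian log likelihood gap are

$$\mathrm{ICD}(S)=\frac{R'_S-R_S}{\sigma_S},\qquad \Lambda(S)=\frac{R_S'^2-R_S^2}{2\sigma_S^2}. \tag{1.2}$$

When $\sigma_S=0$, both are taken to be $\infty$ if $S$ is valid and 0 otherwise. Every valid set is a window. We drop the subscript $S$ when it is clear.

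**Definition 2 (ICD rule):** Fix $\kappa\in(0,1/2]$. Among the optimal windows with $1\le L<\kappa N$, the ICD rule returns one with the largest ICD.

The ICD of a window can be computed in constant time, whereas testing its optimality takes a scan. We ask how far the first can stand in for the second, and what the rule costs as a result. The obstacle is the following kind of set.

**Definition 3 (contested set):** A valid set $S$ is *contested* if some $T\ne S$ of the same size has $J(T)\le J(S)$.

Section II finds the largest ICD that a contested set can have. Section III shows that, for $\kappa<1/2$, the number of contested sets above any positive level of ICD is bounded independently of $N$. This gives a nearly linear algorithm whenever the winning partition is well separated. Section IV treats arbitrary samples. Earlier work is discussed in Section VI.

Arithmetic operations, square roots and comparisons are counted at unit cost. Implied constants may depend on $\kappa$.

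## II. A Sharp Test of Global Optimality

Put $\lambda=L/(N-L)$, so that $0<\lambda<1$.

**Lemma 1:** Let $S$ be contested by $T$, and let $x=\#(T-S)/h$, so that $0<x\le\lambda$. There are numbers $E>0$ and $0\le c\le\min(xE,R)$ such that

$$R'^2\le\frac1{xh}\sum_{i\in T-S}(y_i-\theta_S)^2\le(E+c)^2, \tag{2.1}$$

$$R\ge(1-x)E,\qquad \sigma^2\ge x(1-x)E^2 . \tag{2.2}$$

**Proof:** Translate and reflect the data so that $\theta_S=0$ and the mean $c$ of $S\cap T$ is nonnegative. Then $c\le R$. Adding to $S\cap T$ a group of $xh$ observations with mean $z$ and variance $v$ increases the residual sum of squares by

$$x(1-x)h\left[\frac{v}{1-x}+(z-c)^2\right]. \tag{2.3}$$

The group $S-T$ has mean $-(1-x)c/x$. Let $v_0$ be its variance, and let

$$E^2=\frac{v_0}{1-x}+\frac{c^2}{x^2}$$

be its value of the bracket in (2.3). Then $c\le xE$ and $\sigma^2\ge x(1-x)E^2$. Taking the mean square of this group gives

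$$R^2\ge v_0+(1-x)^2c^2/x^2\ge(1-x)^2E^2 .$$

Since $J(T)\le J(S)$, the bracket for the group $T-S$ is at most $E^2$. So the root mean square distance of this group from $c$ is at most $E$, and from 0 it is at most $E+c$. This proves (2.1). Finally, $E=0$ would give $R'=0$, contrary to validity. ∎

**Theorem 1:** A valid set $S$ with $L<N/2$ outliers is the unique optimal set of its size if either of the following holds:

A. $\displaystyle \mathrm{ICD}(S)>\frac{\min(2\lambda,1)}{\sqrt{\lambda(1-\lambda)}}$;

B. $\displaystyle \Lambda(S)>\frac{\min(4\lambda,1+2\lambda)}{2\lambda(1-\lambda)}$.

Neither threshold can be lowered for any $N$ and $L$.

**Proof:** Suppose $S$ is contested. Lemma 1 gives $R'\le E+c\le(1+x)E$ and $R\ge\max\{(1-x)E,c\}$. Hence

$$R'-R\le\min(2x,1)E,\qquad R'^2-R^2\le\min(4x,1+2x)E^2 .$$

By (2.2), the ICD and $\Lambda$ are at most the stated thresholds with $x$ in place of $\lambda$. Both thresholds increase on $(0,1)$, and $x\le\lambda$. So A and B both fail.

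For sharpness, place $L$ observations at $-1$, $N-2L$ at 0 and $L$ at 1. Let $S$ omit those at 1. Then

$$\theta=-\lambda,\quad \sigma^2=\lambda(1-\lambda),\quad R=\max(\lambda,1-\lambda),\quad R'=1+\lambda .$$

Both thresholds are attained, and the mirror image of $S$ has the same $J$. ∎

**Comment:** For $L\le N/3$ the two tests read

$$\mathrm{ICD}>2\sqrt{\frac{L}{N-2L}},\qquad \Lambda>\frac{2(N-L)}{N-2L}.$$

Thus, when the fraction of outliers is small, a log likelihood gap slightly above 2 proves global optimality.

## III. Contested Sets and the Choice of L

A set below the thresholds of Theorem 1 may be well separated and still not optimal. The next theorem shows that such sets are few, even when all values of $L$ are counted together.

**Theorem 2:** For each $\kappa<1/2$ there is a constant $C_\kappa$ with the following property. For every univariate sample and every $\delta>0$, at most $C_\kappa\delta^{-2}$ contested sets have $L<\kappa N$ and $\mathrm{ICD}\ge\delta$.

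The appendix contains the proof, and Example 2 shows that the order $\delta^{-2}$ is attained.

That proof and the next one use a simple bound. Translate the data so that $y_{\lceil N/2\rceil}=0$. Each closed half-line from the origin then holds at least $N/2$ observations. So a set with $L<\kappa N$ has at least $(1/2-\kappa)N$ members at distance $|\theta_S|$ or more from $\theta_S$. Therefore

$$|\theta_S|\le\gamma\sigma_S,\qquad \gamma=(1/2-\kappa)^{-1/2}>1. \tag{3.1}$$

**Theorem 3:** Fix $\kappa<1/2$. Suppose the window chosen by the ICD rule has ICD $\delta^*>0$, and put $\delta=\min(1,\delta^*)$. A deterministic algorithm, which is not given $\delta$, carries out the rule exactly in

$$O(N\delta^{-1}\log N+N\delta^{-2})$$

operations.

**Proof:** Sort and translate the data, and form the partial sums. For each $h$, let $s_h^2$ be the mean of the $h$ smallest values of $y_i^2$. If $S$ is optimal of size $h$, then by (3.1)

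$$\sigma_S^2\le s_h^2\le\sigma_S^2+\theta_S^2\le4\gamma^2\sigma_S^2,\qquad |\theta_S|\le\gamma s_h . \tag{3.2}$$

Run the following steps for $\eta=1,\frac12,\frac14,\dots$ until Step 3 stops.

1. For each allowed $h$, lay a grid of spacing $\eta s_h/(4\gamma)$ over $[-\gamma s_h,\gamma s_h]$. If $s_h=0$, use the single point 0. For each grid point, find a window of $h$ observations nearest to it. This is a binary search, since $y_{a+1}+y_{a+h+1}$ is nondecreasing in $a$.
2. Keep the distinct windows with $\mathrm{ICD}\ge\eta$, and sort them by decreasing ICD.
3. Test them in this order by the scan (1.1). Stop at the first optimal one.

Let $S$ be optimal with $\mathrm{ICD}(S)\ge\eta$. By (3.2), some grid point lies within $\eta\sigma_S/4$ of $\theta_S$. This is less than $(R'-R)/2$, so the $h$ observations nearest to that point are exactly those of $S$. Hence every such $S$ is on the list. It follows that the algorithm stops in the first round with $\eta\le\delta^*$, and that it returns an optimal window of largest ICD.

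Steps 1 and 2 cost $O(N\eta^{-1}\log(N/\eta))$. Every window rejected in Step 3 is contested, so Theorem 2 bounds the cost of that step by $O(N\eta^{-2})$. The last round has $\eta\ge\delta/2$. Summing over the rounds gives the result. ∎

**Comment:** The algorithm uses no tuning threshold and does not change the answer of the rule. If the winning ICD is bounded away from zero, the cost is of the same order as sorting.

## IV. The Cost Without Separation

The *$(\min,+)$ convolution* of integer sequences $f_0,\dots,f_n$ and $g_0,\dots,g_n$ is the sequence

$$\min_{i+j=k}(f_i+g_j),\qquad 0\le k\le n .$$

Its *decision form* asks, given a third sequence $z$, whether $f_i+g_j<z_{i+j}$ for some $i+j\le n$.

**Theorem 4:** Fix a rational $\kappa\in(0,1/2]$, and let the entries of the given sequences have absolute value at most $W\ge1$. For each of the two problems, one can construct in $O(n)$ operations a sorted sample of $N=O(n)$ integers of magnitude $O(n^2W^2)$ such that the following holds.

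A. An optimal window for each $L<\kappa N$ yields the convolution in $O(n)$ further operations.

B. The single value of $L$ chosen by the ICD rule settles the decision form in $O(n)$ further operations.

The construction is given in the appendix.

**Comment 1:** By part A, a search that found each optimal window in polylogarithmic time, after nearly linear preprocessing, would compute $(\min,+)$ convolutions in nearly linear time.

**Comment 2:** If the decision form has an $O(n^{2-\epsilon})$ algorithm for some $\epsilon>0$, then so does the convolution, possibly with a different $\epsilon$ [Cygan et al., 2019]. Here factors polylogarithmic in $W$ are suppressed. By part B, the same implication holds with the ICD rule in place of the decision form. The winning ICD in our construction is of order $1/N$, so there is no conflict with Theorem 3.

The cost (1.1) is not itself a $(\min,+)$ convolution, because it contains the product $P_aP_b$. Even so, the exhaustive search can be beaten on every sample by more than any power of $\log N$.

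**Theorem 5:** There is a randomized algorithm which, for any real univariate sample, finds an optimal window for every $L<N/2$ in $N^2/2^{\Omega(\sqrt{\log N})}$ operations. With probability at least $1-1/N$, all its answers are correct.

This is also proved in the appendix.

## V. Examples

**Example 1 (stackloss response):** Kashyap and Maiyuran apply their univariate method to the 21 responses of [Brownlee, 1965]. With $L=4$ they delete the values 42, 37, 37 and 28. The other 17 values range from 7 to 20, with sum 224 and sum of squares 3232. Thus $\sigma=4.06$, $R'-R=8$ and $\mathrm{ICD}=1.97$. The threshold in Theorem 1A is $2\sqrt{4/13}=1.11$. So this partition is proved optimal without examining any other.

**Example 2 (equally spaced clusters):** Put equally many observations at each of $1,\dots,M$. A run of $m<M$ whole clusters has $R'-R=1$ and $\sigma^2=(m^2-1)/12$, so its ICD exceeds $\delta=\sqrt{12}/M$. For each $k$ with $1\le k<\kappa M$, there are $k+1$ runs which omit $k$ clusters, and they all have the same $J$. This gives order $\delta^{-2}$ contested sets.

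**Example 3 (one independent variable):** Theorems 1 and 2 do not extend to regression with an arbitrary design. At design point 0 put $N-2n$ responses, half equal to 1 and half to $-1$. At design point 1 put the responses $jH\pm e_j$, $j=1,\dots,n$, where $H>2$ and the $e_j\in(0,1)$ are distinct.

The first group together with the $j$th pair has absolute residuals at most 1, while every omitted observation has absolute residual at least $H-1$. So its ICD is at least $H-2$. These $n$ sets have distinct values $J=N-2n+2e_j^2$. At least $n-1$ of them are not optimal, however large $H$ is.

## VI. Discussion and Comparison

The $O(N\log N)$ algorithm for one value of $L$ is in [Rousseeuw and Leroy, 1987]. For regression, exact computation over a range of $L$ is treated in [Hofmann et al., 2010], and a recent exact method for the penalized problem is [Meng et al., 2026]. We know of no earlier $o(N^2)$ worst-case bound for all $L$ in the univariate case, and of no earlier analysis of the cost of the ICD rule.

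Local minima of least trimmed squares are characterized in [Klouda, 2010], and those of least median squares are counted in [Krivulin, 2012]. Theorem 2 differs in that it counts only separated local minima which have a rival, and its bound is free of $N$. Certifying a partition from the data alone has a precedent in clustering [Meilă, 2006]. The identity (2.3) is the usual decomposition of variance.

Theorem 4 is related to the equivalence between $(\min,+)$ convolution and maximum consecutive subsums [Laber et al., 2014], and to the lower bound for smallest enclosing rectangles in [Chan and Har-Peled, 2021]. The additional work here is to control the moving mean and to make the ICD reveal the answer.

Theorem 5 has the same form as the bound for convolution that follows from [Bremner et al., 2014] and [Williams, 2018]. Its proof follows Williams in combining the random parities of [Razborov, 1987] with rectangular matrix multiplication. Geometric partitions were combined with matrix multiplication in [Chan, 2010], and we use them to handle the nonadditive cost.

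Theorem 4 is a reduction, not an unconditional lower bound. We have not proved a converse reduction, nor that the dependence on $\delta$ in Theorem 3 is the best possible.

## References

[1] Bremner, D., Chan, T.M., Demaine, E.D., Erickson, J., Hurtado, F., Iacono, J., Langerman, S., Pătraşcu, M., and Taslakian, P. (2014), "Necklaces, Convolutions, and X+Y," *Algorithmica*, Vol. 69.

[2] Brownlee, K.A. (1965), *Statistical Theory and Methodology in Science and Engineering*, New York: Wiley.

[3] Chan, T.M. (2010), "More Algorithms for All-Pairs Shortest Paths in Weighted Graphs," *SIAM J. Comput.*, Vol. 39.

[4] Chan, T.M., and Har-Peled, S. (2021), "Smallest k-Enclosing Rectangle Revisited," *Discrete Comput. Geom.*, Vol. 66.

[5] Chazelle, B. (1993), "Cutting Hyperplanes for Divide-and-Conquer," *Discrete Comput. Geom.*, Vol. 9.

[6] Coppersmith, D. (1982), "Rapid Multiplication of Rectangular Matrices," *SIAM J. Comput.*, Vol. 11.

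[7] Cygan, M., Mucha, M., Węgrzycki, K., and Włodarczyk, M. (2019), "On Problems Equivalent to (min,+)-Convolution," *ACM Trans. Algorithms*, Vol. 15.

[8] Hofmann, M., Gatu, C., and Kontoghiorghes, E.J. (2010), "An Exact Least Trimmed Squares Algorithm for a Range of Coverage Values," *J. Comput. Graph. Statist.*, Vol. 19.

[9] Kashyap, R.L., and Maiyuran, S. (1993), "Robust Regression and Outlier Set Estimation Using Likelihood Reasoning," Report TR-EE 93-8, Purdue University.

[10] Klouda, K. (2010), "BSA – Exact Algorithm Computing LTS Estimate," arXiv:1001.1297.

[11] Krivulin, N. (2012), "An Analysis of the Least Median of Squares Regression Problem," arXiv:1210.4963.

[12] Laber, E.S., Bardales, W., and Cicalese, F. (2014), "On Lower Bounds for the Maximum Consecutive Subsums Problem and the (min,+)-Convolution," *Proc. IEEE ISIT*.

[13] Meilă, M. (2006), "The Uniqueness of a Good Optimum for K-Means," *Proc. ICML*.

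[14] Meng, X., Gómez, A., and Mazumder, R. (2026), "Computation of Least Trimmed Squares: A Branch-and-Bound Framework with Hyperplane Arrangement Enhancements," arXiv:2604.11584.

[15] Razborov, A.A. (1987), "Lower Bounds on the Size of Bounded Depth Circuits over a Complete Basis with Logical Addition," *Math. Notes*, Vol. 41.

[16] Rousseeuw, P.J., and Leroy, A.M. (1987), *Robust Regression and Outlier Detection*, New York: Wiley.

[17] Williams, R.R. (2018), "Faster All-Pairs Shortest Paths via Circuit Complexity," *SIAM J. Comput.*, Vol. 47.

## Appendix

**Proof of Theorem 2:** Translate the data as for (3.1). We write $\lesssim$ for inequality up to a factor depending only on $\kappa$. We attach disjoint squares to the contested sets and bound their total area.

*Step 1: A contested set has a crowded interval at its edge.* Take $T$, $x$ and $E$ as in Lemma 1. Then $x\le\kappa/(1-\kappa)<1$ and $0<\sigma\le R$. By (2.1) and (2.2), the mean of $(y_i-\theta_S)^2$ over $T-S$ is at most

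$$\Big(\frac{1+x}{1-x}\Big)^2R^2\le(1+C_1x)R^2,$$

where $C_1$ depends only on $\kappa$. Each of these squares exceeds $R^2$. By Markov's inequality applied to the excesses, at least half of the observations in $T-S$ lie within $(1+C_1x)R$ of $\theta_S$. At least half of those lie on one side of $\theta_S$. By reflection, it suffices to count the sets for which this is the right side.

For such a set, the interval

$$I_S=[\theta+R,\ \theta+R+C_1xR]$$

holds at least $xh/4$ outliers of $S$. In particular, it contains $(\theta+R,\theta+R')$. Since $R<R'\le2E$, (2.2) gives $x\lesssim\sigma^2/R^2$. Hence

$$R'-R\le|I_S|\lesssim\frac{\sigma^2}{R},\qquad |I_S|\lesssim\frac RN\,\#\{i:y_i\in I_S\}. \tag{1}$$

*Step 2: Disjoint squares.* Let

$$D_S=(\theta-R',\theta-R)\times(\theta+R,\theta+R').$$

If $(u,v)\in D_S$, then $S=\{i:u<y_i<v\}$. So the squares of different valid sets are disjoint, even for different $L$.

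Divide the sets being counted into classes by the integer powers of two $t$ and $\tau$ for which $t\le R<2t$ and $\tau\le\sigma<2\tau$. Each square in a class has area at least $\delta^2\tau^2$. We claim that, within one class,

$$\text{area}\Big(\bigcup D_S\Big)\lesssim(\tau^2/t)^2. \tag{2}$$

*Case (i): $t<16\gamma\tau$.* By (3.1) and (1), $|\theta|+R'\lesssim\tau$. So the total area is $\lesssim\tau^2\lesssim(\tau^2/t)^2$.

*Case (ii): $t\ge16\gamma\tau$.* Now $|\theta_S|\le t/8$. Let $Z=\{i:|y_i|\le t/2\}$. Every $S$ in the class contains $Z$, and the members of $S-Z$ have absolute residuals at least $t/4$. Since $J(S)<4h\tau^2$,

$$\#(S-Z)\le\frac{64h\tau^2}{t^2}\le\frac h4,\qquad \sum_{i\in S-Z}|y_i-\theta_S|\le\frac{16h\tau^2}{t}. \tag{3}$$

The residuals of $S$ sum to zero, so (3) gives $|\theta_S-\theta_Z|\lesssim\tau^2/t$. On $D_S$ we have $|u+v-2\theta_S|\le R'-R$. By (1), every point $(u,v)$ of every square in the class therefore satisfies

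$$|u+v-2\theta_Z|\lesssim\tau^2/t,\qquad v\in\bigcup I_S .$$

It remains to show that $\bigcup I_S$ has length $\lesssim\tau^2/t$.

Let $S_0$ maximize $\theta_S+R_S$ in the class, and call the maximum $v_0$. By (1), the intervals containing $v_0$ have a union of length $\lesssim\tau^2/t$. All the other intervals lie in $(t/2,v_0)$. Every observation there belongs to $S_0-Z$, so by (3) there are at most $64N\tau^2/t^2$ of them. From these intervals choose a minimal subfamily with the same union. It covers no point more than twice. The second part of (1) bounds its total length by a constant times

$$\frac tN\cdot\frac{N\tau^2}{t^2}=\frac{\tau^2}{t}.$$

This proves (2).

*Step 3: Summation.* By (2), a class has $\lesssim\delta^{-2}\tau^2/t^2$ members. Each observation of a set in the class has $|y_i|\le(\gamma+1)R\le4\gamma t$. So a nonempty class satisfies

$$\tau^2\le\frac2N\sum_{|y_i|\le4\gamma t}y_i^2 .$$

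Sum the geometric series in $\tau$, and then sum over $t$. The number of sets is

$$\lesssim\frac{\delta^{-2}}{N}\sum_{i:\,y_i\ne0}y_i^2\sum_{t\ge|y_i|/(4\gamma)}t^{-2}\ \le\ \frac43(4\gamma)^2\delta^{-2}.\qquad∎$$

**Proof of Theorem 4:**

*Part A.* Subtracting constants and doubling $W$, assume $f_0=g_0=0$. Assume also $n\ge2$. Put

$$M=\lfloor n/\kappa\rfloor+1\ge2n+1,\qquad N=4M,\qquad K=4MW^2 .$$

Then $4k<\kappa N$ exactly when $k\le n$, and every allowed $L$ is at most $4n+1$. For $1\le p\le n$ put

$$w_p=f_{p-1}-f_p,\qquad w_{M+1-p}=g_{p-1}-g_p,$$

and let the remaining $w_p$ be 0. Note that $|w_p|\le2W\le K/10$.

The sample consists of $M$ blocks of four observations. Block $p$ has centre $100Kp$, and its offsets from the centre are

$$\pm(5K+w_p),\ \pm(5K+w_p)\qquad\text{if }1<p<M,$$

$$\pm(7K+w_p),\ \pm(K+3w_p)\qquad\text{if }p=1\text{ or }M .$$

The offsets in a block sum to zero, and any subset of them has a sum of absolute value at most $11K$. Their sum of squares is $100K^2+40Kw_p$ plus either $4w_p^2$ or $20w_p^2$. This is at most $105K^2$.

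Call a window *aligned* if it consists of whole blocks. Put $\rho=100K/\sqrt{12}$ and $B_m=4m\rho^2(m^2-1)$. An aligned window which omits $i$ blocks on the left and $j$ on the right, $i+j\le n$, has $m=M-i-j$ blocks. For this window,

$$J=B_m+100mK^2+40K(f_i+g_j-f_n-g_n)+e,\qquad 0\le e\le20K. \tag{4}$$

Also $B_m\le J\le B_m+105mK^2$.

An unaligned window of size $4m$ takes $r\in\{1,2,3\}$ observations from its first block and $4-r$ from its last. The centre attached to a random member is distributed as a uniform choice among $m$ consecutive centres, plus an independent shift by $100K$ with probability $(4-r)/4$. So the centres alone have residual sum of squares

$$B_m+4m(100K)^2\,\frac{r(4-r)}{16}\ge B_m+7500mK^2 .$$

Only the two split blocks contribute to the cross term between centres and offsets. That term is therefore at least $-2\cdot2\cdot100Km\cdot11K=-4400mK^2$. The term from the offsets alone is nonnegative. Hence $J\ge B_m+3100mK^2$, which exceeds the value for every aligned window of the same size.

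So for $L=4k$ every optimal window is aligned. By (4), it minimizes $f_i+g_j$ subject to $i+j=k$. This proves A.

*Part B.* Rename the given sequences $u,v,z$, with indices $0,\dots,q-1$. Add a constant to $u$ and $v$, and twice that constant to $z$, to make all entries positive. Then replace $u,v,z$ by $2u,2v,2z-1$. The answer is unchanged, and $u_i+v_j=z_{i+j}$ is now impossible.

Let $H$ be one more than the largest entry. Put $s=50q$ and $n=2s+q-1$, and define

$$f_0=g_0=0,\qquad f_{s+i}=u_i,\qquad g_{s+i}=v_i,\qquad f_{2s+i}=z_i\qquad(0\le i<q).$$

Set all other entries equal to $H$, and build the sample of Part A.

Call an aligned window *two-sided* if it omits blocks at both ends, and *one-sided* otherwise. We compare aligned windows of equal size through the sum $f_i+g_j$ in (4). A one-sided window has sum at most $H$. A two-sided window has sum above $H$ unless it omits $s+i$ and $s+j$ blocks with $0\le i,j<q$; here we use $3s>n$. In that case its sum is $u_i+v_j$, and the best one-sided sum is $z_{i+j}$.

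Thus, if the answer is no, every aligned optimal window is one-sided. If the answer is yes, there is an $L$ whose optimal windows are all two-sided. We show that the ICD rule then chooses a two-sided window.

Let $m_0=M-n$, so that $m_0\ge101q$. An aligned window of $m$ blocks has its mean at the midpoint of its centres, and $\rho(m-1)\le\sigma\le\rho m$. There are three kinds of optimal window.

(i) A two-sided one omits at least two blocks at each end, so $R'-R\ge100K-2(5.1K)$. It has $m\le m_0+q-1$. Hence

$$\mathrm{ICD}\ge\frac{89.8K}{\rho(m_0+q-1)} .$$

(ii) A one-sided one contains an end block, so $R'-R\le100K-6.9K-4.9K$. Hence

$$\mathrm{ICD}\le\frac{88.2K}{\rho(m_0-1)} .$$

(iii) If 4 does not divide $L$, the window splits a block, so $R'-R\le15K$. It has at least $4m_0-1$ members, and therefore contains $m_0-1$ consecutive whole blocks. Thus $J\ge B_{m_0-1}$. Since $h\le4M\le16(m_0-1)$, we get $\sigma\ge\rho(m_0-2)/2$. Hence

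$$\mathrm{ICD}\le\frac{30K}{\rho(m_0-2)} .$$

Because $m_0-1\ge100q$, the bound in (i) exceeds the other two. So the answer is yes exactly when the optimal windows at the chosen $L$ are two-sided. One scan decides this. ∎

**Proof of Theorem 5:** We use two published results.

(a) Given $n$ hyperplanes in $\mathbb R^D$, with $D$ fixed, and $r\le n$, one can cover $\mathbb R^D$ by $O(r^D)$ possibly unbounded simplices, the interior of each meeting at most $n/r$ of the hyperplanes. This takes $O(nr^{D-1})$ operations [Chazelle, 1993].

(b) An $n\times n^{0.17}$ matrix and an $n^{0.17}\times n$ matrix over $\mathbb F_2$ can be multiplied in $n^2(\log n)^{O(1)}$ operations [Coppersmith, 1982; see Williams, 2018].

We may assume that $N$ is large. Let $d=2^{\lfloor c\sqrt{\log_2N}\rfloor}$, where $c>0$ is a small constant. For all $0\le a,b\le N$ put

$$G(a,b)=(b-a)(Q_b-Q_a)-(P_b-P_a)^2 .$$

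For a window, $G=hJ$. For fixed $b$, $G$ is an affine function of

$$X_a=(a,\ P_a,\ Q_a,\ aQ_a-P_a^2).$$

Index rows by the multiples $\alpha$ of $d$, and columns by all the integers $\beta$, in $[0,N-d+1]$. The *winner* at $(\alpha,\beta)$ is the least $k\in\{0,\dots,d-1\}$ minimizing $G(\alpha+k,\beta+k)$. The windows of each size split into such runs of $d$, with fewer than $d$ left over. So, given all the winners, we can finish in $O(N^2/d+Nd)$ operations.

*Step 1: The comparisons have low rank, apart from listed exceptions.* For $k\ne l$, let $F_{kl}(\alpha,\beta)$ be 1 if $l$ gives a smaller value of $G$ than $k$, or an equal value with $l<k$. Otherwise let it be 0. This entry is determined by the sign of an affine function $\phi_\beta$ at the point $(X_{\alpha+k},X_{\alpha+l})\in\mathbb R^8$.

Apply (a), with $r=d^3$, to the zero sets of the nonconstant $\phi_\beta$. Assign each row to a simplex containing its point, and to the face of that simplex whose relative interior contains the point. This divides the rows into $d^{O(1)}$ classes.

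Call $(\alpha,\beta)$ *exceptional* if $\phi_\beta$ is nonconstant and its zero set meets the interior of the simplex of $\alpha$. If the pair is not exceptional, $\phi_\beta$ is nonnegative or nonpositive throughout that simplex. Its sign, zero included, is then constant on the relative interior of each face.

Replace each row of $F_{kl}$ by the row of a fixed representative of its class. The resulting matrix $\tilde F_{kl}$ agrees with $F_{kl}$ off the exceptional pairs. It is the product of the class membership matrix and the matrix of representative rows, so it has an explicit factorization of inner dimension $d^{O(1)}$.

For all $k$ and $l$ together, the factors and the lists of hyperplanes meeting each simplex are found by direct testing in $Nd^{O(1)}$ operations. The number of pairs that are exceptional for some $k,l$ is

$$O\big(d^2\cdot(N/d)\cdot(N/d^3)\big)=O(N^2/d^2).$$

We find their winners directly, at total cost $O(N^2/d)$.

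*Step 2: The winners at the other pairs.* Put $\nu=\log_2d+2$. Choose independent uniform subsets $T_1,\dots,T_\nu$ of $\{0,\dots,d-1\}$. Working entrywise over $\mathbb F_2$, define

$$Y_k=\prod_{j=1}^{\nu}\Big(1+\sum_{l\in T_j,\ l\ne k}\tilde F_{kl}\Big).$$

Fix a pair that is not exceptional for any $k,l$. If $k$ is its winner, then $Y_k=1$ there. Otherwise some $\tilde F_{kl}$ equals 1 there, and $Y_k=1$ with probability $2^{-\nu}$. So with probability at least $3/4$, only the winner has $Y_k=1$.

For each binary digit position, sum $Y_k$ over those $k$ which have a 1 in that position. On the event just described, these $\log_2d$ sums give the digits of the winner.

Inner dimensions add under sums and multiply under entrywise products. So each of these sums has an explicit factorization of inner dimension

$$d\,\big(d^{O(1)}\big)^{\nu}=2^{O(\log^2d)}\le N^{0.1},$$

provided $c$ is small enough. The factors are built in $N^{1.1}d^{O(1)}$ operations. Split the columns into $O(d)$ groups of about $N/d$ and apply (b) to each group. This evaluates the sums in $(N^2/d)(\log N)^{O(1)}$ operations.

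Repeat Step 2 independently $\lceil2\log_2N\rceil$ times. At each pair keep the proposed index with the smallest value of $G$, breaking ties by the index. A given winner is missed with probability at most $N^{-4}$, so all are found with probability at least $1-1/N$. The total cost is

$$(N^2/d)(\log N)^{O(1)}=N^2/2^{\Omega(\sqrt{\log N})}.\qquad∎$$
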